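\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1.25in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ginc}{\gamma_{\mathrm{inc}}}
\newcommand{\gdec}{\gamma_{\mathrm{dec}}}

\begin{document}
\title{A note on when rescaling helps in random subspace model-based derivative-free optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cartis \& Roberts [arXiv:2608.17307] showed that dividing a Johnson--Lindenstrauss transform (JLT) by $\sqrt n$ improves the first-order complexity bound for random subspace model-based derivative-free optimization from $\bigO(n^2\epsilon^{-2})$ to $\bigO(n\epsilon^{-2})$ iterations. We ask whether rescaling improves the algorithm or only the bound, and answer this for linear models with matching upper and lower bounds. For Gaussian and hashing JLTs only the bound improves, since the unscaled algorithm already takes $\bigO(n\epsilon^{-2})$ iterations. With central differences, unscaled Gaussian matrices need $\bigO(n\epsilon^{-2})$ evaluations uniformly in the subspace dimension. However, there is a JLT, built from $\Omega(n)$-wise independent signs, for which the bound of Cartis \& Roberts is attained at every scaling. For this JLT, rescaling does save a factor of $n$.
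\end{abstract}

\textbf{Keywords:} derivative-free optimization, randomized subspaces, worst-case complexity, lower bounds.

\textbf{Mathematics Subject Classification:} 65K05, 90C56, 90C60

\section{Introduction}
The model-based derivative-free optimization (MBDFO) method of Cartis \& Roberts \cite{CR23} samples an objective in $n$ variables along the columns of a random matrix $Q_k\in\R^{n\times p}$, and takes a trust-region step in their span. If $Q_k^T$ is a Johnson--Lindenstrauss transform (JLT) with $p=\bigO(1)$, their analysis gives a gradient of norm at most $\epsilon$ within $\bigO(n^2\epsilon^{-2})$ iterations. Chaudhry \& Scheinberg \cite{CS} later obtained $\bigO(n\epsilon^{-2})$ using Haar matrices. Cartis \& Roberts \cite{CRnote} then closed this gap by multiplying the JLT by a scalar $\beta$. Their iteration bound is
\begin{align}\label{eq_old}
\bigO\big((\beta^2n/\sqrt p+1)^2\beta^{-2}\epsilon^{-2}\big)=\bigO\big((\beta^{-2}+\beta^2n^2/p)\,\epsilon^{-2}\big),
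\end{align}
and they take $\beta=1/\sqrt n$.

More recently, Shashaani, Cartis \& Dzahini \cite{SCD} observed, for a related stochastic method, that rescaling is a change of algorithm parameters. Up to logarithms, they obtain $n^2p^{-1}\epsilon^{-2}$ iterations for the JLT normalization and $np^{-1/2}\epsilon^{-2}$ at the best scale. In the full space, Chaudhry, Scheinberg \& Sun \cite[Corollary 2.10]{CSS} reach $\bigO(n^{3/2}\epsilon^{-2})$ evaluations by a similar tuning. For methods which sample at the trust-region radius, the best of these bounds is therefore $\bigO(\sqrt p\,n\epsilon^{-2})$ evaluations. (A smaller sampling radius gives $\bigO(n\epsilon^{-2})$, with greater sensitivity to noise \cite{CS}.)

All of these comparisons are between upper bounds. We ask whether the worst-case performance of the algorithm really depends on $\beta$ as \eqref{eq_old} suggests. The answer depends on the JLT, and is given in Table~\ref{tab}. Gaussian and hashing matrices gain nothing in order from rescaling. For Gaussian matrices, the choice $\beta=1/\sqrt n$ even costs a factor of $\sqrt p$. On the other hand, we construct a `coded' JLT for which \eqref{eq_old} is sharp for every $\beta$, so no argument based only on JLT properties can improve it. We also show that the factor $\sqrt p$ in the evaluation bound is sharp for linear interpolation with these ensembles, and that central differences remove it for unscaled Gaussian matrices.

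\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
JLT & Iterations $\times\,\epsilon^2$ & Unscaled & Best $\beta$ for $p=\bigO(1)$\\
\midrule
Coded & $\Theta(\beta^{-2}+\beta^2n^2/p)$ & $\Theta(n^2/p)$ & $\beta\asymp n^{-1/2}$\\
Hashing & $\Theta(\beta^{-2}+n/\sqrt p+\beta^2n)$ & $\Theta(n)$ & $n^{-1/2}\lesssim\beta\lesssim1$\\
Gaussian, $\beta^2\le n/\sqrt p$ & $\Theta(\beta^{-2}+n/\sqrt p)$ & $\Theta(n/\sqrt p)$ & $n^{-1/2}\lesssim\beta\lesssim n^{1/2}$\\
\bottomrule
\end{tabular}
\caption{Worst-case complexity with linear interpolation as $\epsilon\to0$, for large $n$ and $p_0\le p\le\sqrt n$, where $p_0$ is a constant. The lower bounds proportional to $\beta^2$ assume dyadic radius updates.}\label{tab}
\end{table}

The differences come from aliasing: an objective with a large gradient may be nearly constant on the sample points. The term $\beta^2n^2/p$ in \eqref{eq_old} accounts for the tiny decreases that are accepted when this happens. For Gaussian and hashing matrices, the interpolation error can be large, but it is close to a deterministic vector and so is unlikely to cancel the random projected gradient. Concentration of function values has long been used to control randomized gradient estimators, e.g.\ by Shamir \cite{Shamir}, and our upper bounds use the same idea.

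\section{Upper Complexity Bounds}
We consider $\min_{x\in\R^n}f(x)$ for $f$ in the class $\mathcal F$ of functions with $L$-Lipschitz gradient and $f(x_0)-\inf f\le F$. The method is \cite[Algorithm 1]{CR26}, the streamlined form of \cite[Algorithm 1]{CR23}, with linear models. It has parameters $\eta\in(0,1)$, $\mu>0$, $0<\gdec<1<\ginc$ and $0<\Delta_0\le\Delta_{\max}$.

At iteration $k$ we set $Q_k=\beta P_k$, where the $P_k$ are independent copies of a random $P\in\R^{n\times p}$. The model gradient $\hat g_k\in\R^p$ has entries
\begin{align*}
\text{(F)}\quad\frac{f(x_k+\Delta_kQ_ke_i)-f(x_k)}{\Delta_k},\qquad\text{or}\qquad
\text{(C)}\quad\frac{f(x_k+\Delta_kQ_ke_i)-f(x_k-\Delta_kQ_ke_i)}{2\Delta_k}.
\end{align*}
Model (F) is linear interpolation and model (C) uses central differences. Both cost $\Theta(p)$ evaluations. The step is $\hat s_k=-\Delta_k\hat g_k/\|\hat g_k\|$, and the iteration is \emph{successful} if $\hat g_k\ne0$, $\|\hat g_k\|\ge\mu\Delta_k$ and $f(x_k)-f(x_k+Q_k\hat s_k)\ge\eta\Delta_k\|\hat g_k\|$. In that case $x_{k+1}=x_k+Q_k\hat s_k$ and $\Delta_{k+1}=\min(\ginc\Delta_k,\Delta_{\max})$. Otherwise $x_{k+1}=x_k$ and $\Delta_{k+1}=\gdec\Delta_k$. We write $g_k:=\nabla f(x_k)$ and $K_\epsilon:=\min\{k:\|g_k\|\le\epsilon\}$.

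As in \cite[Proposition 3.2]{SCD}, the scaling can be moved into the parameters. Let
\[
r_k:=\beta\Delta_k,\qquad d_k:=\hat g_k/\beta,\qquad \lambda:=\mu/\beta^2 .
\]
Then $d_k$ is given by (F) or (C) with $(r_k,P_k)$ in place of $(\Delta_k,Q_k)$, the trial point is $x_k^+=x_k-r_kP_kd_k/\|d_k\|$, and success means
\begin{align}\label{eq_success}
\|d_k\|\ge\lambda r_k\qquad\text{and}\qquad f(x_k)-f(x_k^+)\ge\eta r_k\|d_k\|.
\end{align}
Throughout, $c$, $C$ and $p_0$ denote positive constants depending only on $\eta$, $\ginc$ and $\gdec$, and
\[
\theta:=\frac{\min(\log\ginc,\log\gdec^{-1})}{\log(\ginc/\gdec)}.
\]

Our assumption on $P$ is a version of well-alignment for function differences. For $\phi:\R^n\to\R$, let $D\phi\in\R^p$ have entries $\phi(Pe_i)-\phi(0)$ for model (F), and $\frac12(\phi(Pe_i)-\phi(-Pe_i))$ for model (C).

\begin{assumption}\label{ass}
There exist $\alpha\in(0,1]$ and $0<\nu\le\kappa$ such that, for each $\phi$ with $1$-Lipschitz gradient, with probability at least $1-\theta/8$,
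\[
\|D\phi\|\ge\alpha\|\nabla\phi(0)\|-\nu\qquad\text{and}\qquad\|D\phi-P^T\nabla\phi(0)\|+\tfrac12\|P\|^2\le\kappa .
\]
\end{assumption}

Here $\kappa$ is the usual model error constant, while $\nu$ measures how large a gradient can be hidden from the samples. Taking $\phi(y)=f(x_k+r_ky)/(Lr_k^2)$ shows that, conditionally on $P_0,\dots,P_{k-1}$, the event
\[
A_k:=\Big\{\|d_k\|\ge\alpha\|g_k\|-\nu Lr_k\ \text{ and }\ \|d_k-P_k^Tg_k\|+\tfrac12Lr_k\|P_k\|^2\le\kappa Lr_k\Big\}
\]
has probability at least $1-\theta/8$. We define
\[
r_+:=\frac{(1-\eta)\alpha\epsilon}{2(L\kappa+\lambda)},\qquad r_-:=\frac{\gdec}{\ginc}\,r_+,
\]
and assume in this section that $r_+\le r_0$. This holds for every $\beta$ if $\epsilon\le\sqrt{L\kappa\mu}\,\Delta_0$. The next lemma is a counting argument of the type used in \cite{GRVZ,CR23}.

\begin{lemma}\label{lem_count}
Suppose Assumption~\ref{ass} holds. Let $E_k$ be events determined by $P_0,\dots,P_k$, with $\Prob[E_k\mid P_0,\dots,P_{k-1}]\le\theta/8$. Suppose that on $A_k\setminus E_k$, every successful iteration with $k+1<K_\epsilon$ and $r_k\ge r_-$ decreases $f$ by at least $h>0$. Then $\Prob[K_\epsilon>K]\le e^{-\theta K/12}$ for all integers
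\[
K\ge\frac2\theta\left(\frac Fh+1+\frac{\log(r_0/r_+)}{\log(\ginc/\gdec)}\right).
\]
\end{lemma}
\begin{proof}
First, suppose $k<K_\epsilon$, $A_k$ holds and $r_k\le r_+$. Then $\|d_k\|\ge\alpha\epsilon/2$, and so $(1-\eta)\|d_k\|\ge(L\kappa+\lambda)r_k$. By Taylor's theorem,
\[
f(x_k)-f(x_k^+)\ge r_k\|d_k\|-r_k\|d_k-P_k^Tg_k\|-\tfrac12Lr_k^2\|P_k\|^2\ge r_k(\|d_k\|-\kappa Lr_k).
\]
Hence both conditions in \eqref{eq_success} hold, and the iteration is successful.

Let $\ell_1\le\ell_2$ be the numbers $\log\ginc$ and $\log\gdec^{-1}$ in increasing order, and let $\Phi_k:=|\log(r_k/(\gdec r_+))|$. No iteration increases $\Phi_k$ by more than $\ell_2$. Suppose $K_\epsilon>K$, and consider an iteration $k<K$ on $A_k\setminus E_k$ which decreases $f$ by less than $h$. If it is unsuccessful then $r_k>r_+$, by the first paragraph. If it is successful then $r_k<r_-$, so $\ginc r_k<\gdec r_+<r_0$ and the cap on the radius is inactive. In both cases $\Phi_{k+1}\le\Phi_k-\ell_1$.

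At most $F/h+N$ of the first $K$ iterations are not of this kind, where $N$ counts those for which $A_k\setminus E_k$ fails. Therefore
\[
0\le\Phi_K\le\Phi_0-\ell_1K+(\ell_1+\ell_2)(F/h+N).
\]
Since $\Phi_0\le\log(r_0/r_+)+\ell_1+\ell_2$, the condition on $K$ gives $N\ge\theta K/2$. Successive conditioning gives $\E[2^N]\le(1+\theta/4)^K$, and the result follows from Markov's inequality.
\end{proof}

\begin{theorem}\label{thm_upper}
Suppose Assumption~\ref{ass} holds and $f\in\mathcal F$. Then
\begin{align}\label{eq_bound}
\Prob[K_\epsilon>K]\le e^{-\theta K/12}\quad\text{for all integers}\quad K\ge C\left(\frac{BF}{\alpha^2\epsilon^2}+1+\log\frac{r_0}{r_+}\right),
\end{align}
where $B=L\kappa+\lambda+L^2\nu^2/\lambda$.
\end{theorem}
\begin{proof}
Consider a successful iteration $k<K_\epsilon$ on $A_k$ with $r_k\ge r_-$. If $r_k\le\alpha\epsilon/(2\nu L)$, then $\|d_k\|\ge\alpha\epsilon/2$ and $f$ decreases by at least $\eta r_-\alpha\epsilon/2$. Otherwise, \eqref{eq_success} gives a decrease of at least $\eta\lambda r_k^2\ge\eta\lambda\alpha^2\epsilon^2/(4\nu^2L^2)$. So Lemma~\ref{lem_count} applies with $E_k=\emptyset$ and $h=c\alpha^2\epsilon^2/B$.
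\end{proof}

\begin{remark}\label{rem_general}
Each entry of $D\phi-P^T\nabla\phi(0)$ has magnitude at most $\|P\|^2/2$. So any JLT with $\|P\|^2=\bigO(n/p)$ and small enough failure probability satisfies Assumption~\ref{ass} with $\alpha=1/2$ and $\nu=\kappa=\bigO(n/\sqrt p)$. Theorem~\ref{thm_upper} then recovers \eqref{eq_old}. Our improvements come from taking $\nu\ll\kappa$.
\end{remark}

\subsection{Standard Ensembles \& Evaluation Complexity}\label{sec_ens}
A \emph{Gaussian} matrix $P$ has independent $N(0,1/p)$ entries, and a \emph{sign} matrix has independent uniform $\pm1/\sqrt p$ entries. A \emph{hashing} matrix has independent rows, each uniform on $\{\pm e_1^T,\dots,\pm e_p^T\}$. We assume $p_0\le p\le n$, with $p_0$ sufficiently large, and for hashing also $n\ge p_0\,p\log p$. In all three cases, direct expansion gives
\begin{align}\label{eq_moments}
\E(w^TP^Tg)^2=1/p,\qquad \E\|P^Tg\|^2=1,\qquad \operatorname{Var}\|P^Tg\|^2\le2/p,
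\end{align}
for unit vectors $g\in\R^n$ and $w\in\R^p$.

For Gaussian and sign matrices, all singular values of $P$ are within an absolute constant of $\sqrt{n/p}$ with probability at least $1-2e^{-p}$ \cite[Theorem 4.6.1]{Ver}. For hashing, $P^TP$ is diagonal with binomial entries. By Chernoff's bound, these are all within $n/(4p)$ of $n/p$ with probability at least $1-2pe^{-n/(48p)}$.

The following lemma bounds the fluctuations of the Taylor remainder along one column.

\begin{lemma}\label{lem_var}
Suppose $z\in\R^n$ has independent entries with $\E z_j^4\le m_4$. If $R$ has $1$-Lipschitz gradient and $\nabla R(0)=0$, then $\operatorname{Var}R(z)\le7nm_4$.
\end{lemma}
\begin{proof}
Let $z^{(j)}$ be $z$ with its $j$-th entry set to zero, and let $a_j:=\partial_jR(z^{(j)})$, which is independent of $z_j$. Then $|R(z)-R(z^{(j)})|\le|z_ja_j|+z_j^2/2$. Also $|a_j|\le|\partial_jR(z)|+|z_j|$, so $\|a\|\le\|\nabla R(z)\|+\|z\|\le2\|z\|$. Since $\E z_j^2\le\sqrt{m_4}$, we get $\sum_j\E[z_j^2a_j^2]\le\sqrt{m_4}\,\E\|a\|^2\le4nm_4$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} and Minkowski's inequality give
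\[
\operatorname{Var}R(z)\le\sum_j\E\big(R(z)-R(z^{(j)})\big)^2\le\big(2+\tfrac12\big)^2nm_4.\qedhere
\]
\end{proof}

From now on, let $\Lambda:=n/\sqrt p$ for model (F) and $\Lambda:=n/p$ for model (C).

\begin{lemma}\label{lem_ens}
The three ensembles satisfy Assumption~\ref{ass} with $\alpha=1/4$ and $\kappa=C\Lambda+\nu$. Here $\nu=C\sqrt{n/p}$ for Gaussian and sign matrices, and $\nu=C\sqrt n$ for hashing.
\end{lemma}
\begin{proof}
Let $g:=\nabla\phi(0)$, $\xi:=D\phi-P^Tg$ and $\bar\xi:=\E\xi$. Then $\xi_i=R(Pe_i)$, where
\[
R(y)=\phi(y)-\phi(0)-g^Ty\ \text{ for (F)},\qquad R(y)=\tfrac12(\phi(y)-\phi(-y))-g^Ty\ \text{ for (C)}.
\]
The entries within a column of $P$ are independent. So Lemma~\ref{lem_var} applies, with $m_4=3/p^2$ for Gaussian and sign matrices and $m_4=1/p$ for hashing, and gives $\E\|\xi-\bar\xi\|^2\le7npm_4$. By Markov's inequality, $\|\xi-\bar\xi\|\le\nu$ with probability at least $1-\theta/32$.

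For (F) we have $|\bar\xi_i|\le\E\|Pe_i\|^2/2=n/(2p)$. For (C) we have $\bar\xi=0$, as $R$ is odd and the columns are symmetrically distributed. Thus $\|\bar\xi\|\le\Lambda$. Also $\|P\|^2\le Cn/p$ with probability at least $1-\theta/32$, which gives the second inequality of Assumption~\ref{ass}.

For the first, we have $\|D\phi\|\ge\|P^Tg+\bar\xi\|-\nu$. Fix a unit vector $w$ whose span contains the deterministic vector $\bar\xi$. If $\|P^Tg+\bar\xi\|<\|g\|/4$, the component of $P^Tg$ orthogonal to $w$ has norm less than $\|g\|/4$. Then either $\|P^Tg\|^2<\|g\|^2/4$ or $(w^TP^Tg)^2>3\|g\|^2/16$. By \eqref{eq_moments}, this has probability at most $32/(9p)+16/(3p)$, which is below $\theta/16$ for $p\ge p_0$.
\end{proof}

Combining Theorem~\ref{thm_upper} and Lemma~\ref{lem_ens}, and using $2L\nu\le\lambda+L^2\nu^2/\lambda$, gives the following.

\begin{corollary}\label{cor_ens}
The bound \eqref{eq_bound} holds with $\alpha=1/4$ and
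\[
B=L\Lambda+\frac{\mu}{\beta^2}+\frac{L^2\beta^2}{\mu}\times\begin{cases}n&\text{for hashing matrices},\\ n/p&\text{for Gaussian and sign matrices.}\end{cases}
\]
In particular, for $\beta=1$ and fixed $L$, $F$, $\mu$ and $\Delta_0$, hashing needs $\bigO(n\epsilon^{-2})$ iterations with high probability. Gaussian and sign matrices need $\bigO(\sqrt p\,n\epsilon^{-2})$ evaluations with model (F) and $\bigO(n\epsilon^{-2})$ with model (C), uniformly for $p_0\le p\le n$.
\end{corollary}

\subsection{Improved Bound for Gaussian Matrices}
For Gaussian matrices, the range of good scalings extends far beyond $\beta=1$. We use the following consequence of the integration by parts method for bounding densities \cite[Section 2.1]{Nualart}.

\begin{lemma}\label{lem_anti}
If $f\in\mathcal F$, $Y\sim N(x,\sigma^2I_n)$ and $\omega>0$, then
\[
\Prob\big[|f(Y)-f(x)|<\omega\text{ and }\|\nabla f(Y)\|\ge\epsilon\big]\le\omega\left(\frac1{\sigma\epsilon}+\frac{\sqrt n\,L}{\epsilon^2}\right).
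\]
\end{lemma}
\begin{proof}
The vector field $V:=\nabla f/\max(\|\nabla f\|^2,\epsilon^2)$ is bounded by $1/\epsilon$ and is $L/\epsilon^2$-Lipschitz. Let $\chi$ be $f-f(x)$ clipped to $[-\omega,\omega]$. Then $V^T\nabla\chi$ is nonnegative almost everywhere and equals $1$ on the event in question. By Gaussian integration by parts, the probability is at most
\[
\E[V(Y)^T\nabla\chi(Y)]=\E[\chi(Y)W]\le\omega\,(\E W^2)^{1/2},
\]
where $W:=\sigma^{-2}(Y-x)^TV(Y)-\operatorname{div}V(Y)$. Finally, the Gaussian divergence identity \cite[Proposition 1.3.1]{Nualart} gives
\[
\E W^2=\sigma^{-2}\,\E\|V(Y)\|^2+\E\operatorname{tr}\big(\nabla V(Y)^2\big)\le(\sigma\epsilon)^{-2}+nL^2\epsilon^{-4}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm_gauss}
For Gaussian matrices and model (F), the bound \eqref{eq_bound} holds with $\alpha=1/4$ and $B=Ln/\sqrt p+\mu/\beta^2+L^2\beta^2/\mu$.
\end{theorem}
\begin{proof}
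By Lemma~\ref{lem_ens} we may take $n/\sqrt p\le\kappa\le Cn/\sqrt p$, so that $r_-\le\sqrt p\,\epsilon/(Ln)$. We condition on $P_0,\dots,P_{k-1}$ and define two exceptional events.

The sample points $y_i:=x_k+r_kP_ke_i$ have law $N(x_k,r_k^2I_n/p)$. Let $\omega:=\theta\epsilon r_-/(192\sqrt p)$, and call $y_i$ \emph{aliased} if $|f(y_i)-f(x_k)|<\omega$ and $\|\nabla f(y_i)\|\ge\epsilon/2$. If $r_k\ge r_-$, Lemma~\ref{lem_anti} bounds the probability of this by
\[
\omega\left(\frac{2\sqrt p}{r_-\epsilon}+\frac{4\sqrt n\,L}{\epsilon^2}\right)\le\frac\theta{32}.
\]
Let $E_k'$ be the event that $r_k\ge r_-$ and at least $p/2$ sample points are aliased. By Markov's inequality, it has probability at most $\theta/16$.

Next, let $H(s):=\|\nabla f(x_k+r_kP_ks)\|$ for unit $s\in\R^p$. We bound its oscillation by an argument of Schechtman \cite{Sch}. For unit $s$ and $s'$, the vectors $P_k(s+s')/2$ and $P_k(s-s')/2$ are independent. Given the first, $H(s)$ and $H(s')$ have the same law. Each is an $Lr_k$-Lipschitz function of the second, which has covariance $\|s-s'\|^2I_n/(4p)$. By Gaussian concentration, $H(s)-H(s')$ has subgaussian norm at most $CLr_k\|s-s'\|/\sqrt p$. Dudley's inequality \cite[Section 8.1]{Ver} on the unit sphere of $\R^p$ then gives $\E[\max H-\min H]\le CLr_k$. So for some constant $C_1$, the event $E_k'':=\{\max H-\min H>C_1Lr_k\}$ has probability at most $\theta/16$.

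Let $E_k:=E_k'\cup E_k''$, and consider a successful iteration outside $E_k$ with $k+1<K_\epsilon$ and $r_k\ge r_-$. If $r_k>\epsilon/(2C_1L)$, then $f$ decreases by at least $\eta\lambda r_k^2\ge c\lambda\epsilon^2/L^2$. Otherwise, $\max H\ge\|g_{k+1}\|>\epsilon$ implies $\|\nabla f(y_i)\|=H(e_i)\ge\epsilon/2$ for all $i$. So more than $p/2$ sample points have $|f(y_i)-f(x_k)|\ge\omega$, and $f$ decreases by at least
\[
\eta r_k\|d_k\|\ge\eta\omega\sqrt{p/2}\ge c\epsilon^2/(L\kappa+\lambda).
\]
Hence Lemma~\ref{lem_count} applies with $h=c\epsilon^2/B$.
\end{proof}

\section{Lower Complexity Bounds}
We call $B$ a \emph{lower bound} if, for every sufficiently small $\epsilon$ (all other parameters being fixed), there is an $f\in\mathcal F$ with $\Prob[K_\epsilon\ge cBF\epsilon^{-2}]\ge1/2$. The function $f$ is chosen before the matrices are drawn.

We take $x_0=0$, write $x=(t,y)\in\R\times\R^{n-1}$, and let $P'$ be $P$ without its first row. All our examples use a ramp in the variable $t$. Given $\tau>0$ with $\tau^2\le LF/2$, let $t_*:=F/(2\tau)$ and $u(t):=-\tau t$ for $t\le t_*$. For $t>t_*$, let $u'$ increase at rate $L$ until it reaches zero, and then remain zero. Thus $u'$ is $L$-Lipschitz and $u\ge-3F/4$.

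We first show that the terms $L\Lambda$ and $\mu/\beta^2$ are necessary.

\begin{theorem}\label{thm_valley}
For Gaussian, sign and hashing matrices with $p\ge p_0$ and $n\ge p_0\,p\log p$, the quantity $L\Lambda+\mu/\beta^2$ is a lower bound. For any ensemble with $\E\|P^Te_1\|\le1$, the quantity $\mu/\beta^2$ is a lower bound.
\end{theorem}
\begin{proof}
Let $\tau:=2\epsilon$ and $f(t,y):=u(t)+\frac L2\|y\|^2$. We analyse the run on $\tilde f(t,y):=-\tau t+\frac L2\|y\|^2$, which agrees with $f$ for $t\le t_*$ and has gradient norm at least $2\epsilon$.

Let $\delta:=(1-\gdec)/(2\ginc)$. Set $M:=\max(\lambda,L\Lambda/8)$ for the first statement and $M:=\lambda$ for the second. We claim that there is an event $G_k$, of conditional probability at least $1-\delta$, on which success implies $\|d_k\|\ge Mr_k$. For $M=\lambda$ this is \eqref{eq_success}. Otherwise, the estimates in Section~\ref{sec_ens} give $\sigma_{\min}(P_k')^2\ge n/(2p)$ with probability at least $1-\delta/2$. On this event we argue as follows.
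\begin{itemize}
\item For (C), we have $d_k=P_k^Tg_k$, so the decrease is at most $r_k\|d_k\|-Lnr_k^2/(4p)$. Success requires $\|d_k\|\ge Lnr_k/(4p)$.
\item For (F), we have $[d_k]_i\ge[P_k^Tg_k]_i+Lnr_k/(4p)$. The law of $P_k$ is invariant under sign changes of its columns. So with probability at least $1-e^{-p/8}\ge1-\delta/2$, at least $p/4$ entries of $P_k^Tg_k$ are nonnegative. When this also holds, $\|d_k\|\ge Lnr_k/(8\sqrt p)$.
\end{itemize}
This proves the claim.

Fix $K$, let $S:=\E\sum_{k<K}r_k$, and let $I_k$ be the indicator that $G_k$ holds and iteration $k$ is successful. Summing $r_{k+1}\le\gdec r_k+\ginc r_k(I_k+\mathbf 1_{G_k^c})$ and taking expectations gives
\begin{align}\label{eq_S}
\delta S\le r_0+\E\sum_{k<K}r_kI_k .
\end{align}
Every point evaluated in the first $K$ iterations has $t\le Z:=\sum_{k<K}r_k\|P_k^Te_1\|$, and $\E Z\le S$. In particular,
\[
\eta M\sum_{k<K}r_k^2I_k\le\tilde f(x_0)-\tilde f(x_K)\le\tau Z .
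\]
By \eqref{eq_S} and the Cauchy--Schwarz inequality, $\delta S\le r_0+\sqrt{K\tau S/(\eta M)}$. Hence
\[
S\le\frac{2r_0}{\delta}+\frac{K\tau}{\delta^2\eta M}.
\]
For $K:=\lfloor\delta^2\eta MF/(8\tau^2)\rfloor$ and small $\epsilon$, both terms are at most $t_*/4$. So $Z\le t_*$ with probability at least $1/2$. On this event the runs on $f$ and $\tilde f$ coincide for $K$ iterations, and $K_\epsilon>K$.
\end{proof}

\begin{remark}
At $\beta=1/\sqrt n$, Theorem~\ref{thm_valley} gives $\Omega(n\epsilon^{-2})$ iterations for every $p$. By Corollary~\ref{cor_ens}, this rescaling worsens the worst case for Gaussian matrices by a factor of order $\sqrt p$ with model (F), and $p$ with model (C).
\end{remark}

\subsection{Aliasing for Hashing Matrices}
We now turn to the terms which grow with $\beta$. For the rest of this section we assume \emph{dyadic updates}: $\gdec=1/2$ and $\ginc$ is a power of $2$. As in the slow examples of \cite{CGT}, we prescribe the behaviour of the algorithm and fit a function to it. Here a single function must work for every draw of the matrices.

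\begin{lemma}\label{lem_alias}
Suppose $\|P^Te_1\|=1$ always. Let $\rho=2^{-N}r_0$ for an integer $N$ with $\ginc\rho\le r_0$, and suppose $\tau:=\lambda\rho$ satisfies $\tau^2\le LF/2$ and $4\tau r_0\le F$. Let $\psi\ge-F/4$ be a function on $\R^{n-1}$ with $L$-Lipschitz gradient. Suppose there is a set $\mathcal Y\ni0$ such that, for all $y\in\mathcal Y$ and all realizations of $P$:
\begin{enumerate}
\item[(a)] $\psi(y)=0$ and $\|\nabla\psi(y)\|>\epsilon$;
\item[(b)] $\psi(y\pm2^j\rho P'e_i)=0$ for all $i\le p$ and all integers $j\ge0$;
\item[(c)] $y+\rho P'P^Te_1\in\mathcal Y$.
\end{enumerate}
Then $f(t,y):=u(t)+\psi(y)$ is in $\mathcal F$, and $K_\epsilon\ge F/(4\lambda\rho^2)$ in every run, with either model.
\end{lemma}
\begin{proof}
Clearly $f\in\mathcal F$. Suppose $y_k\in\mathcal Y$, $r_k\in\{\rho,2\rho,4\rho,\dots,r_0\}$ and $t_k\le t_*-r_0$. By (a) and (b), $d_k=-\tau P_k^Te_1$, so $\|d_k\|=\lambda\rho$. If $r_k>\rho$, the first test in \eqref{eq_success} fails and the radius is halved. If $r_k=\rho$, the trial point is $(t_k+\rho,\ y_k+\rho P_k'P_k^Te_1)$. By (a) and (c), the decrease is $\tau\rho=r_k\|d_k\|$. So the iteration is successful and $r_{k+1}=\ginc\rho\le r_0$.

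By induction, $y_k\in\mathcal Y$ and $t_k\le k\rho$ for all $k\le(t_*-r_0)/\rho$. These iterates have $\|g_k\|>\epsilon$ by (a). Finally, $t_*-r_0\ge t_*/2=F/(4\lambda\rho)$.
\end{proof}

In both applications below, $\rho$ is of order $\epsilon$ and $\sup|\psi|$ is of order $\epsilon^2$. The size conditions of the lemma therefore hold for small $\epsilon$.

\begin{theorem}\label{thm_hash}
For hashing matrices with $n\ge2$ and dyadic updates, $L^2\beta^2n/\mu$ is a lower bound. Together with Theorem~\ref{thm_valley}, this shows that the hashing bound in Corollary~\ref{cor_ens} is sharp for every $\beta$.
\end{theorem}
\begin{proof}
Choose $N$ so that $\rho\in(\rho_0,2\rho_0]$, where $\rho_0:=2\pi\epsilon/(L\sqrt{n-1})$. Let
\[
\mathcal Y:=\rho\,\mathbb Z^{n-1},\qquad \psi(y):=\frac{L\rho^2}{4\pi^2}\sum_{j=1}^{n-1}\sin(2\pi y_j/\rho).
\]
Then $\nabla\psi$ is $L$-Lipschitz and $|\psi|\le4\epsilon^2/L$. On $\mathcal Y$ we have $\psi=0$ and $\|\nabla\psi\|=L\rho\sqrt{n-1}/(2\pi)>\epsilon$. Conditions (b) and (c) hold because $P$ has integer entries. So Lemma~\ref{lem_alias} gives $K_\epsilon\ge cL^2nF/(\lambda\epsilon^2)$.
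\end{proof}

\subsection{A JLT that Requires Rescaling}
Aliasing is much stronger if the possible columns of $P$ are far apart from each other. This is compatible with a high degree of independence among their entries, by the classical link between dual distance and orthogonal arrays \cite[Chapter 5]{MS}.

Let $m:=n-1$ be large and $q:=p-1$, where $p_0<p\le\sqrt n$. Consider a uniformly random $\lfloor m/2\rfloor\times m$ matrix $G$ over $\mathbb F_2$. At most $2^{0.47m}$ binary vectors of length $m$ have weight at most $m/10$. By a union bound, both of the following hold with probability $1-\bigO(2^{-0.03m})$:
\begin{itemize}
\item every nontrivial combination of the rows of $G$ has weight in $(m/10,9m/10)$;
\item any $\lfloor m/10\rfloor$ columns of $G$ are linearly independent.
\end{itemize}
Fix such a $G$, and let $\mathcal V$ be the set of vectors $\pm((-1)^{c_1},\dots,(-1)^{c_m})$ with $c$ in its row space. Distinct elements of $\mathcal V$ differ in more than $m/10$ positions. Also, any $\lfloor m/10\rfloor$ entries of a uniform element of $\mathcal V$ are independent uniform signs. The \emph{coded} ensemble is
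\[
P:=\begin{bmatrix}1&0&\cdots&0\\0&v_1/\sqrt q&\cdots&v_q/\sqrt q\end{bmatrix},\qquad v_1,\dots,v_q\text{ independent and uniform on }\mathcal V.
\]
Thus $P^T$ copies one coordinate and sketches the others.

All moments of $P$ of degree at most $m/10$ are the same as for fully independent signs. In particular, as in \cite{AMS}, $\|P^Tg\|^2$ has mean $1$ and variance at most $2/q$ for unit $g$. So $P^T$ is a JLT with any prescribed distortion and failure probability, for $p$ independent of $n$. The diagonal entries of $P^TP$ are at most $m/q$, and its off-diagonal part has expected squared Frobenius norm at most $m$. Since $p\le\sqrt n$, we get $\|P\|^2\le Cn/p$ with probability at least $1-\theta/16$. Hence Remark~\ref{rem_general} applies.

\begin{theorem}\label{thm_coded}
For the coded ensemble with dyadic updates, either model and every $\beta>0$,
\[
B=\frac{\mu}{\beta^2}+\frac{L^2\beta^2n^2}{\mu p}
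\]
satisfies \eqref{eq_bound} and is also a lower bound. In particular, for $p=\bigO(1)$ the worst-case number of iterations is $\Theta(n^2\epsilon^{-2})$ if $\beta=1$, and $\Theta(n\epsilon^{-2})$ if $\beta=1/\sqrt n$.
\end{theorem}
\begin{proof}
The upper bound follows from Remark~\ref{rem_general}, and $\mu/\beta^2$ is a lower bound by Theorem~\ref{thm_valley}. For the second term we use Lemma~\ref{lem_alias} with $\mathcal Y=\{0\}$. Condition (c) holds as $P'P^Te_1=0$.

Choose $N$ so that $\rho\in(\rho_0,2\rho_0]$, where $\rho_0:=512\sqrt q\,\epsilon/(Lm)$. Every nonzero point appearing in (b) lies in
\[
\mathcal Z:=\{2^j\rho v/\sqrt q:\ v\in\mathcal V,\ j=0,1,2,\dots\}.
\]
The closed balls with centres $z\in\mathcal Z$ and radii $\|z\|/4$ avoid the origin and are pairwise disjoint. Indeed, distinct centres with the same $j$ are at distance at least $2\|z\|/\sqrt{10}>\|z\|/2$, and centres with different $j$ have norms differing by a factor of at least $2$. Define
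\[
\psi_0(y):=\frac{8\epsilon^2}{L}\sin\frac{Ly_1}{4\epsilon},\qquad
\psi(y):=\psi_0(y)-\sum_{z\in\mathcal Z}\psi_0(z)\,b\!\left(\frac{4(y-z)}{\|z\|}\right),
\]
where $b(w):=\max(1-\|w\|^2,0)^2$. The sum is locally finite, and its terms are supported in the disjoint balls above. So $\psi$ vanishes on $\mathcal Z\cup\{0\}$, $\|\nabla\psi(0)\|=2\epsilon$ and $|\psi|\le16\epsilon^2/L$. This gives (a) and (b).

It remains to check smoothness. The gradient of $\psi_0$ is $L/2$-Lipschitz, and that of $b$ is $8$-Lipschitz. For $z=2^j\rho v/\sqrt q$ we have $|\psi_0(z)|\le2\epsilon|z_1|=2^{j+1}\rho\epsilon/\sqrt q$ and $\|z\|^2=4^j\rho^2m/q$. So the gradient of the corresponding term has Lipschitz constant at most
\[
\frac{128\,|\psi_0(z)|}{\|z\|^2}\le\frac{256\sqrt q\,\epsilon}{\rho m}\le\frac L2 .
\]
As the supports are disjoint, $\nabla\psi$ is $L$-Lipschitz. Lemma~\ref{lem_alias} now gives $K_\epsilon\ge cL^2n^2F/(p\lambda\epsilon^2)$ in every run.
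\end{proof}

\begin{remark}
The copied coordinate alone does not cause this behaviour. Suppose the $v_i$ had fully independent signs. The first entry of $D\phi$ is within $1/2$ of $\partial_1\phi(0)$, and Lemma~\ref{lem_ens} applies to the restriction of $\phi$ to the other coordinates. So Assumption~\ref{ass} would hold with the constants for sign matrices, after increasing $\nu$ and $\kappa$ by $1$, and the unscaled method would take $\bigO(n\epsilon^{-2})$ iterations. Two JLTs whose moments agree up to degree $(n-1)/10$ can therefore differ in complexity by a factor of order $n$.
\end{remark}

\section{Conclusion}
The bound of \cite{CRnote} is sharp over the class of JLTs, and for some JLTs rescaling reduces the worst-case complexity by a factor of $n$. For Gaussian and hashing matrices, the unscaled method with $p=\bigO(1)$ already has complexity $\Theta(n\epsilon^{-2})$. For larger subspaces, unscaled Gaussian matrices with central differences retain an $\bigO(n\epsilon^{-2})$ evaluation bound.

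We have not determined whether the term $L^2\beta^2/\mu$ in Theorem~\ref{thm_gauss} is needed. For fixed $L$ and $\mu$, it matters only when $\beta^2\gg n/\sqrt p$. Our results are for linear models, and do not cover quadratic models or the second-order method of \cite{CR26}.

\end{document}
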